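\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\POW}{\mathcal{P}}
\newcommand{\LOSS}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\papertitle}{The Power of the Randomization Test with Few Allocations and Several Waves}

\title{\papertitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a balanced two-arm experiment on $n$ subjects that is run in $K$ waves. It is randomized by one draw from $R$ mirrored pairs of allocation rules, and a rule may use the responses of earlier waves. The case $K=1$ is the setting of Krieger, Azriel, Sklar and Kapelner, who recommend thousands of allocations. We assume an additive effect of order $n^{-1/2}$, independent normal errors and no covariate effect, and we ask how much power the exact one-sided randomization test must lose relative to the $z$ test.

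We prove that no such design is more powerful than a $t$ test with $\min(n-1,RK)-1$ degrees of freedom. For even $R$ we construct a design whose loss is $O(1/\min(n,RK,R^2))$. This order is optimal at each fixed level if $K\le R$ or $n\le R^2$, and without either restriction in the worst case over an interval of levels. When $R$ and $K$ both grow faster than $\sqrt n$, the design is within $o(1/n)$ of the best power of any design of any size. With one wave, this requires at least $(1-o(1))n$ pairs.
\end{abstract}

\section{Introduction}\label{sec:intro}

The aim of this paper is to find how much power the randomization test must give up when a treatment-control experiment is randomized over a short list of allocations. \citet{KASK} identified the length of this list as a main determinant of power. In a normal model with $R$ equicorrelated allocations and their mirror images, they proved that power increases with $R$, and they advise taking $R$ in the thousands. They also argue that little can be gained by selecting a long list more carefully than at random.

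Their allocations are fixed before any response is seen. Many experiments treat their subjects in \emph{waves}, so that the responses from one wave are known before the next is assigned. The list can then consist of \emph{rules} that react to those responses, and the test remains exact. We show that, under normal errors and local alternatives, the order of the smallest possible loss of power is governed by the \emph{product} of the number of rules and the number of waves, provided that there are no more waves than pairs of rules. With one wave, random allocations already have the best possible order. With many waves, about $\sqrt n$ rules do the work of $n$ fixed allocations. The design that achieves this applies pairwise matching to the rules themselves.

Section~\ref{sec:formulation} defines the designs and the test. Section~\ref{sec:results} describes the lower bounds and the construction. Section~\ref{sec:discussion} relates them to earlier work and says what is left open. Formal statements and proofs are in the Appendix.

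\section{Formulation}\label{sec:formulation}

There are $n\ge4$ subjects, with $n$ even. An allocation is a vector $\w\in\{-1,+1\}^n$ whose entries sum to zero. The uniform distribution on all allocations is the balanced complete randomization design (BCRD). As in \citet{KASK}, the responses are
\[
\y=\beta\w+\beta_x\x+\z ,
\]
where $\x$ is a fixed observed covariate and $\z$ is unobserved. We test $\beta=0$ against $\beta>0$ at a level $\alpha\in(0,1/2)$.

Let $R\ge2$ and $K\ge1$. An \emph{$(n,R,K)$-design} divides the subjects in advance into at most $K$ waves and lists $R$ \emph{rules} $\w_1,\ldots,\w_R$. Subjects are numbered in the order of their waves. A rule is a measurable map from response vectors to allocations whose entries in each wave depend only on the responses in earlier waves. The mirror of rule $j$ is $\w_{-j}(\y):=-\w_j(\y)$. The rules need not be distinct. They may be generated beforehand from a random element $\omega$ independent of $\z$, just as \citet{KASK} sample their list from a larger design.

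To run the experiment, draw $J$ uniformly from $\{\pm1,\ldots,\pm R\}$, independently of $(\omega,\z)$, and follow rule $J$. Afterwards, apply every rule to the observed $\y$ and compute the scaled differences in means
\[
X_j:=\w_j(\y)^\top\y/\sqrt n,\qquad X_{-j}=-X_j .
\]
Rank these $2R$ numbers from largest to smallest, breaking ties at random, and put $M:=2\alpha R$. The \emph{randomization test} rejects if $X_J$ has rank at most $\lfloor M\rfloor$. It rejects with probability $M-\lfloor M\rfloor$ if the rank is $\lfloor M\rfloor+1$. A level is \emph{attainable} if $M$ is an integer. When $\beta=0$ the responses do not depend on $J$, so the size is exactly $\alpha$ for every fixed $\z$, $\beta_x$ and $\omega$. The power $\POW$ is the rejection probability averaged over $J$, $\omega$ and $\z$.

\section{Results}\label{sec:results}

To compute power we make two assumptions.

\begin{assumption}[Normal errors and a local effect]\label{ass:normal}
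The entries of $\z$ are independent $\mathcal N(0,1)$, and $\gamma:=\sqrt n\,\beta>0$ is fixed.
\end{assumption}

\begin{assumption}[No covariate effect]\label{ass:nocov}
$\beta_x=0$.
\end{assumption}

The second plays the role of the zero-imbalance assumption of \citet{KASK}, and we relax it at the end of this section. We assume nothing about the correlations among the allocations.

Let $q:=\Phi^{-1}(1-\alpha)$. The $z$ test has power $\Phi(\gamma-q)$, and the \emph{loss} of a design is
\[
\LOSS:=\Phi(\gamma-q)-\POW .
\]
For $d\ge2$, let $T_d$ be the power of the one-sided level-$\alpha$ $t$ test with $d-1$ degrees of freedom and noncentrality $\gamma$. Then $T_d<\Phi(\gamma-q)$, and it is classical \citep{HL} that, as $d\to\infty$,
\begin{equation}\label{eq:HL}
\Phi(\gamma-q)-T_d=\frac{\kappa+o(1)}{d},\qquad \kappa:=\frac{\gamma q^2\phi(q-\gamma)}{4}.
\end{equation}
A loss of order $1/n$ is thus the cost of a bounded number of subjects.

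We begin with what no design can do. Theorem~\ref{thm:lower} shows that every $(n,R,K)$-design satisfies the finite-sample bound
\begin{equation}\label{eq:lower}
\POW\le T_{\min(n-1,\,RK)} .
\end{equation}
The reason is that $R$ rules see at most $R$ linear contrasts of each wave, and an exact test has to calibrate itself from these contrasts.

We next describe a design that comes close to this bound. Let $N(t)$ be the number of $j\in\{1,\ldots,R\}$ with $|X_j|>t$. Under the null hypothesis $N(q)$ has mean $M$. If it always equaled $M$, the randomization test would coincide with the $z$ test. Theorem~\ref{thm:formula} expresses the loss through the fluctuations of $N$. With one wave, the $X_j$ are jointly normal given $\omega$. The events $|X_j|>q$ are then nonnegatively correlated, so $\Var\,N(q)\ge2\alpha(1-2\alpha)R$. With several waves the $X_j$ need not be jointly normal, and their fluctuations can be made to cancel.

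Let $R$ be even and put $K_*:=\min(K,R,\lfloor\sqrt n\rfloor)$. The \emph{sorted design} is defined as follows.
\begin{enumerate}
\item List the distinct values of $2\lceil n(i/K_*)^4/2\rceil$, for $i=\lceil\sqrt{K_*}\,\rceil,\ldots,K_*$, as $n=m_0>m_1>\cdots>m_{\ell-1}$, and put $m_\ell=0$. There are $\ell\le K_*$ waves, and wave $k$ has $m_{k-1}-m_k$ subjects.
\item Let $X_j^k$ be the part of $X_j$ contributed by the first $k$ waves. Before wave $k$, sort the rules $1,\ldots,R$ by increasing $|X_j^{k-1}|$, breaking ties by index. Form \emph{couples} from the first and second, the third and fourth, and so on.
\item Each couple receives its own independent BCRD allocation $\h$ of the subjects in wave $k$. Its lower member $i$ uses $\mathrm{sgn}(X_i^{k-1})\h$ and its upper member $j$ uses $-\mathrm{sgn}(X_j^{k-1})\h$, where $\mathrm{sgn}(0):=1$.
\end{enumerate}
The draws $\h$ are made in advance, one for each wave and each position in the list of couples. Together they form $\omega$. The design does not use $\alpha$, $\gamma$ or the error variance.

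The two members of a couple have similar absolute statistics and are pushed in opposite directions. What one gains in its chance of ending above $q$, the other loses to first order. Theorem~\ref{thm:upper} shows that, for every $\varepsilon>0$, the sorted design has
\begin{equation}\label{eq:upper}
\LOSS\le\frac{(1+\varepsilon)\kappa}{n}+C\left(\frac1{RK_*}+\frac1{n^{3/2}}\right),
\end{equation}
where $C$ does not depend on $n$, $R$ or $K$.

Corollary~\ref{cor:rate} draws three conclusions for even $R$. Here $\asymp$ means equality up to positive factors that are bounded above and below uniformly in $n$, $R$ and $K$, and infima are over $(n,R,K)$-designs. First, at any fixed level,
\begin{equation}\label{eq:fixed}
\inf\LOSS\asymp\frac1{\min(n,RK)}\qquad\text{if }K\le R\text{ or }n\le R^2 .
\end{equation}
Second, suppose that one design must serve all levels in a compact interval $A\subset(0,1/2)$ of positive length. Then, with no restriction on the relative sizes of $n$, $R$ and $K$,
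\begin{equation}\label{eq:minimax}
\inf\,\sup_{\alpha\in A}\LOSS\asymp\frac1{\min(n,RK,R^2)} .
\end{equation}
The lower bound of order $R^{-2}$ here comes from the levels that are not attainable. Third, if $\min(RK,R^2)/n\to\infty$ as $n\to\infty$, the sorted design has the best possible constant, $n\LOSS\to\kappa$. Even the design that lists all $\binom n{n/2}$ allocations is then ahead of it by at most $o(1/n)$. A one-wave design needs $R\ge(1-o(1))n$ to do the same.

Some restriction in Equation~\ref{eq:fixed} is necessary even at attainable levels. Theorem~\ref{thm:floor} shows that $\LOSS\ge c\,16^{-R}$ for all $n$ and $K$, with $c=c(\alpha,\gamma)>0$. No amount of adaptation makes a bounded list fully efficient.

Finally, all of the lower bounds hold for arbitrary $\beta_x$. If the subjects are matched in pairs and the draws $\h$ respect the matching, the orders in Equations~\ref{eq:fixed} and~\ref{eq:minimax} are still attained for fixed $\beta_x$, provided that the within-pair covariate differences are $O(n^{-3/4})$. See Corollary~\ref{cor:cov}.

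\section{Discussion}\label{sec:discussion}

For one wave, our results support the advice of \citet{KASK} under our assumptions. The loss is at least of order $1/\min(n,R)$ however the allocations are chosen, and random draws attain this order. The same bounds show that the need for a long list comes from fixing the allocations in advance. Up to the limits set by $n$ and $R^2$, multiplying the number of waves by a given factor is worth as much, in order, as multiplying the number of allocations by that factor.

The power lost to a finite Monte Carlo sample was quantified by \citet{Jockel} and \citet{HT}. \citet{KH} reduce this loss by choosing a subgroup of transformations, and they identify their best subgroups with Monte Carlo $z$ tests. They also present the $t$ test as the invariance test for the orthogonal group. \citet[Theorem 2]{Koning} proves that, for a normal shift, enlarging the group cannot lower power. These are the closest precedents that we know for Equation~\ref{eq:lower}. \citet{KK} characterize first-order optimality for non-uniform permutation distributions. In all of this work the reference set is chosen without seeing the responses. The validity of randomization tests under adaptive assignment is known. \citet{HQ} treat it in general, and they gain power by concentrating on promising arms. In our setting every rule is balanced and equally informative, and the gain comes entirely from the dependence among the rules.

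Several of our tools are borrowed. The change of measure and the conditional Neyman--Pearson argument go back to \citet{LS}, and they parallel the meta-converse for channel coding of \citet{PPV}. Sorting parallel chains before each step in order to reduce variance is the idea of Array-RQMC \citep{LLT}, and \citet{AD} use antithetic increments matched by rank. Alternating along a sorted list is also a strategy in liar games \citep{SW}. Steps that shrink toward the end are used in approximating stochastic integrals with discontinuous payoffs \citep{Geiss}. A simulator can choose the joint law of the increments freely, whereas an experimenter can only attach signs to one shared response vector. Equation~\ref{eq:lower} measures the cost of that restriction.

\subsection{Further Research}

We have not determined the optimal loss at a single attainable level when both $K/R$ and $n/R^2$ are large. With $n$ and $K$ unlimited, our bounds place it between the orders $16^{-R}$ and $R^{-2}$.

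Apart from $\kappa$, we have not optimized constants. We have run no simulations, and we make no claim about the size of the gain in small experiments. Our power is an average over normal $\z$. Its variability from one $\z$ to another, which \citet{KASK} also consider, remains to be studied for these designs, as do other error distributions.

\appendix

\section{Technical Results and Proofs}

Assumptions~\ref{ass:normal} and~\ref{ass:nocov} are in force, except that Corollary~\ref{cor:cov} drops the second. The symbols $\Prob$, $\E$ and $\Var$ refer to the \emph{null} distribution, under which $\y\sim\mathcal N(0,I_n)$, $J$ and $\omega$ are independent. Positive constants $c$ and $C$ may change from line to line and never depend on $n$, $R$, $K$ or the design. We use the following notation.

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\ \hline
$Z$, $\phi$, $\Phi$ & A standard normal variable, its density and its CDF\\
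$\lambda(t)=e^{\gamma t-\gamma^2/2}$ & The likelihood ratio of $\mathcal N(\gamma,1)$ to $\mathcal N(0,1)$\\
$\Delta_k$ & The fraction of the subjects in wave $k$\\
$\tau_k$ & The fraction of the subjects remaining after wave $k$\\
$V_j^k=|X_j^k|$ & The absolute statistic of rule $j$ after wave $k$\\
$N_k(I)$ & The number of $j\in\{1,\ldots,R\}$ with $V_j^k\in I$\\
$S=N(q)-M$ & The surplus of statistics above $q$\\
$H_i$ & The orthonormal Hermite polynomials; $H_2(u)=(u^2-1)/\sqrt2$\\
$\hat g_i=\E[g(Z)H_i(Z)]$ & The Hermite coefficients of a function $g$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:formula}
For every $(n,R,K)$-design,
\begin{equation}\label{eq:formula}
\LOSS=\frac1{2R}\int_0^q\lambda'(t)\,\E(M-N(t))_+\,dt+\frac1{2R}\int_q^\infty\lambda'(t)\,\E(N(t)-M)_+\,dt .
\end{equation}
Moreover, no test whose null rejection probability given $(\y,\omega)$ equals $\alpha$ is more powerful than the randomization test.
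\end{theorem}

\begin{proof}
Given $J=j$ and $\omega$, conditioning on one wave after another shows that $\y$ has density $\prod_i\phi(y_i-\beta w_{j,i}(\y))$ under the alternative. The likelihood ratio to the null is therefore $\lambda(X_J)$. Under the null, each sign $w_{j,i}$ is determined before $y_i$ is seen, so for fixed $j$ the variables $w_{j,i}y_i$ are independent standard normals. Hence $X_j^k\sim\mathcal N(0,1-\tau_k)$ and $\E N(t)=2R\Phi(-t)$ for $t\ge0$.

Consider a test as in the statement, and let $\psi_j$ be its rejection probability given $(\y,\omega)$ and $J=j$. The $2R$ numbers $\psi_j$ sum to $M$, and the power is
\[
\frac1{2R}\,\E\sum_j\psi_j\lambda(X_j)=\frac1{2R}\int_{-\infty}^\infty\lambda'(t)\,\E\sum_j\psi_j\one\{X_j>t\}\,dt .
\]
The last sum is at most $\min(M,\#\{j:X_j>t\})$, with equality for the randomization test. This minimum is $M$ for $t<0$, because at least $R$ of the $2R$ statistics are nonnegative. Thus
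\[
\POW=\alpha\lambda(0)+\frac1{2R}\int_0^\infty\lambda'(t)\,\E\min(M,N(t))\,dt .
\]
In the same way, $\Phi(\gamma-q)=\E[\lambda(Z)\one\{Z>q\}]$ equals this expression with $\min(M,\E N(t))$ in place of $\E\min(M,N(t))$. Subtract, noting that $\E N(t)\ge M$ exactly when $t\le q$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every $(n,R,K)$-design satisfies the following.
\begin{enumerate}
\item[(a)] $\POW\le T_d$ for $d=RK$ and for $d=n-1$.
\item[(b)] $\LOSS\ge\gamma e^{-\gamma^2/2}\,\theta(1-\theta)/(4R^2)$, where $\theta$ is the fractional part of $2\alpha R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may condition on $\omega$. Let $G\sim\mathcal N(0,I_d)$. For each of the two values of $d$ we construct a variable $Q$, which is a function of $\y$ and of additional independent noise, such that
\begin{equation}\label{eq:law}
(X_j,Q)\text{ has the null distribution of }(G_1,\|G\|^2)\text{ for every }j .
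\end{equation}
We first show that this suffices. Let $\psi$ be the rejection probability of the randomization test given $(\y,J)$. Since $Q$ does not involve $J$, we have $\E[\psi\mid Q]=\alpha$. Let $u$ be the upper $\alpha$ quantile of $G_1/\|G\|$ and put $\psi^*:=\one\{X_J>u\sqrt Q\}$. The direction of $G$ is independent of its length, so $\E[\psi^*\mid Q]=\alpha$ as well. Taking expectations in
\[
(\psi^*-\psi)\bigl(\lambda(X_J)-\lambda(u\sqrt Q)\bigr)\ge0
\]
gives $\POW\le\E[\lambda(G_1)\one\{G_1>u\|G\|\}]$. The right side is the probability of $G_1/\|G\|>u$ when the mean of $G_1$ is shifted to $\gamma$, which is $T_d$.

Take $d=RK$. We may assume that there are exactly $K$ waves by allowing empty ones. Append $R$ independent standard normals to the responses of wave $k$, and append $R$ zeros to each rule's sign vector for that wave. These $R$ vectors are determined by earlier waves. Use Gram--Schmidt to choose $R$ orthonormal vectors, also determined by earlier waves, whose span contains them. Let $G^{(k)}\in\mathbb R^R$ list the inner products of the extended response vector with these orthonormal vectors.

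Given the earlier waves and their appended noise, $G^{(k)}$ is $\mathcal N(0,I_R)$, and
\[
X_j^k-X_j^{k-1}=\sqrt{\Delta_k}\,\langle u_{jk},G^{(k)}\rangle
\]
for a unit vector $u_{jk}$ determined by the earlier waves. By rotation invariance, the conditional law of $(\langle u_{jk},G^{(k)}\rangle,\|G^{(k)}\|^2)$ is that of $(G^{(k)}_1,\|G^{(k)}\|^2)$, whatever the past. Put $Q:=\sum_k\|G^{(k)}\|^2$. Then $(X_j,Q)$ has the law of $(\sum_k\sqrt{\Delta_k}\,G_1^{(k)},Q)$. Since $\sum_k\Delta_k=1$, a rotation of $\mathbb R^{RK}$ gives Equation~\ref{eq:law}.

Now take $d=n-1$ and $Q:=\sum_i(y_i-\bar y)^2$. Fix $j$. Rearrange $\y$ into $\tilde\y$ by sending the $r$th subject treated by rule $j$ to position $r$, and its $r$th control to position $n/2+r$. The position $\pi(i)$ of subject $i$ is determined before $y_i$ is seen. For every $a\in\mathbb R^n$, successive conditioning gives
\[
\E\exp\bigl(a^\top\tilde\y-\|a\|^2/2\bigr)=\E\prod_i\exp\bigl(a_{\pi(i)}y_i-a_{\pi(i)}^2/2\bigr)=1 .
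\]
So $\tilde\y\sim\mathcal N(0,I_n)$. Now $Q$ is the squared length of the projection of $\tilde\y$ on the space of contrasts, which has dimension $n-1$, and $X_j$ is its coordinate along a fixed unit contrast. This is Equation~\ref{eq:law}.

(b) Hold the design fixed and vary $\alpha$ over $[0,1/2]$. The power is linear between consecutive multiples of $1/(2R)$. By Theorem~\ref{thm:formula} and continuity, it is nowhere larger than $F(\alpha):=\Phi(\gamma-\Phi^{-1}(1-\alpha))$. On $(0,1/2)$ we have $F'=\lambda(q)$ and $F''=-\gamma\lambda(q)/\phi(q)\le-2\gamma e^{-\gamma^2/2}$. Hence $F$ exceeds its chord over an interval of length $1/(2R)$ by at least the stated amount.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A\subset(0,1/2)$ be compact and let $\varepsilon>0$. There is $C=C(A,\gamma,\varepsilon)$ such that the sorted design satisfies Equation~\ref{eq:upper} for all $\alpha\in A$, all even $n\ge4$, all even $R\ge2$ and all $K\ge1$.
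\end{theorem}

\begin{proof}
We use Lemmas~\ref{lem:tail} and~\ref{lem:var}, which are proved below. All constants, here and in the lemmas, are uniform in $\alpha\in A$. Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)^2\le1+\varepsilon$. Then choose $0<\delta<\min(1,q)$, the same for all $\alpha\in A$, so that
\[
\lambda'(t)\le(1+\eta)\lambda'(q)\quad\text{and}\quad\phi(t)\ge(1-\eta)\phi(q)\qquad\text{for }|t-q|\le\delta .
\]
We split Equation~\ref{eq:formula} at $q\pm\delta$.

Suppose first that $s:=|t-q|\in(0,\delta]$. Let $I_t$ be $(q,t]$ or $(t,q]$, whichever is nonempty. The random variable in Equation~\ref{eq:formula} is $(\pm S-N_\ell(I_t))_+$, with the sign of $t-q$. Put $B:=2(1-\eta)^2R\phi(q)$, so that $Bs\le(1-\eta)\E N_\ell(I_t)$. We have
\[
(\pm S-N_\ell(I_t))_+\le(\pm S-Bs)_++Bs\,\one\{N_\ell(I_t)<Bs\}.
\]
The first term, integrated over $s>0$ and summed over the two signs, equals $S^2/(2B)$. By Lemma~\ref{lem:tail}, the second has expectation at most $Bs\,(e^{-cRs}+C/(n^2s))$, whose integral over $(0,\delta)$ is at most $C(1/R+R/n^2)$. The range $|t-q|\le\delta$ therefore contributes at most
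\begin{equation}\label{eq:central}
(1+\varepsilon)\frac{\lambda'(q)}{8\phi(q)}\,\frac{\E S^2}{R^2}+C(R^{-2}+n^{-2}).
\end{equation}

For $|t-q|>\delta$, the random variable in Equation~\ref{eq:formula} vanishes outside the event
\[
E:=\{N_\ell([0,q+\delta])<R-M\}\cup\{N_\ell((q-\delta,\infty))<M\}.
\]
Each of these two events requires a count with mean of order $R$ to fall short of its mean by a fixed fraction. So Lemma~\ref{lem:tail} gives $\Prob(E)\le2e^{-cR}+Cn^{-2}$. Use $(M-N(t))_+\le R$ and $(N(t)-M)_+\le N(t)$, followed by H\"older's inequality. This range then contributes at most
\[
\E\Bigl[\one_E\Bigl(\lambda(q)+\frac1R\sum_{j=1}^R\lambda(|X_j|)\Bigr)\Bigr]\le C\,\Prob(E)^{3/4}\le C(R^{-2}+n^{-3/2}).
\]
To finish, insert Lemma~\ref{lem:var} in Equation~\ref{eq:central}, and use $\lambda'(q)\phi(q)=\gamma\phi(q-\gamma)$ and $K_*\le R$.
\end{proof}

The lemmas rest on two properties of the sorted design. First, if a couple enters wave $k$ with absolute statistics $v\le v'$, it leaves with $|v+\xi|$ and $|v'-\xi|$. Here $\xi$ is $n^{-1/2}$ times the inner product of the couple's draw with the responses of the wave. Given all of $\y$ and the draws for earlier waves, the variables $\xi$ of different couples are independent. They have a common symmetric law that depends only on the responses in wave $k$, and we write $\xi_k$ for a variable with this law. Second, given $\y$, the allocation of any single rule is \emph{blocked BCRD}, meaning that it is an independent BCRD in each wave. This holds because $\h$ and $-\h$ have the same distribution.

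\begin{lemma}\label{lem:hermite}
Fix a nonempty set of waves containing $m$ subjects in total. Let $\h$ be blocked BCRD on these waves, independent of $\y$, and put $U:=m^{-1/2}\sum_ih_iy_i$ and $W:=\E[H_2(U)\mid\y]$. For every bounded measurable $g$,
\[
\E[g(U)\mid\y]=\hat g_0+\hat g_2W+e_g ,
\]
where $W$ and $e_g$ are uncorrelated with mean zero, and
\[
\E W^2\le\frac2m,\qquad \E W^4\le\frac{60}{m^2},\qquad \E e_g^2\le\frac{12}{m^2}\Var\,g(Z).
\]
If the set consists of all the waves, then $\E W^2\le n^{-1}+2n^{-3/2}$.
\end{lemma}

\begin{proof}
Let $\h'$ be an independent copy of $\h$, with corresponding variable $U'$, and put $r:=\h^\top\h'/m$. Given $\h$ and $\h'$, the pair $(U,U')$ is standard bivariate normal with correlation $r$. The variables $\E[H_i(U)\mid\y]$ are therefore orthogonal, with second moments $\E r^i$. These moments vanish for odd $i$ and are at most $\E r^4$ for even $i\ge4$. Expanding $g$ in Hermite polynomials gives the decomposition, with $\E W^2=\E r^2$ and $\E e_g^2\le\E r^4\,\Var\,g(Z)$.

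A wave of size $b$ contributes to $\h^\top\h'$ twice the sum of $b/2$ entries sampled without replacement from a balanced sign vector. By \citet[Theorem 4]{Hoeffding}, the expectation of a continuous convex function of a sample sum does not decrease if we sample with replacement instead. Applying this to one wave at a time bounds the second and fourth moments of $mr$ by those of twice a sum of $m/2$ independent signs. Thus $\E r^2\le2/m$ and $\E r^4\le12/m^2$.

The variable $W$ is a centered quadratic form in $\y$, so it can be written as $\sum_ia_i(Z_i^2-1)$ with independent standard normal $Z_i$. Hence $\E W^4=3(\E W^2)^2+48\sum_ia_i^4\le15(\E W^2)^2$. Finally, the exact variance of the contribution of a wave of size $b$ is $b^2/(b-1)\le b+2$, and there are at most $\sqrt n$ waves.
\end{proof}

\begin{lemma}\label{lem:tail}
Suppose that $\tau_k\le1/2$. Let $I\subset[0,\infty)$ be an interval with left endpoint at most $q+1$ and with $p:=\Prob(V_1^k\in I)>0$. For $\eta\in(0,1)$,
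\[
\Prob\bigl(N_k(I)\le(1-\eta)Rp\bigr)\le e^{-\eta^2Rp/16}+\frac{C}{\eta^4n^2p}.
\]
\end{lemma}

\begin{proof}
Put $p_{\y}:=\Prob(V_1^k\in I\mid\y)$ and $s:=\eta/4$. Define even functions by $\varphi_k(v):=\exp(-2s\one\{|v|\in I\})$ and $\varphi_{i-1}(v):=\E[\varphi_i(v+\xi_i)\mid\y]$ for $i=k,\ldots,1$. By the Cauchy--Schwarz inequality and the symmetry of $\xi_i$,
\[
\E\Bigl[\sqrt{\varphi_i(v+\xi_i)\,\varphi_i(v'-\xi_i)}\Bigm|\y\Bigr]\le\sqrt{\varphi_{i-1}(v)\,\varphi_{i-1}(v')} .
\]
Different couples use independent draws, so $\prod_{j=1}^R\varphi_i(V_j^i)^{1/2}$ is a supermartingale in $i$, given $\y$. Therefore
\[
\E[e^{-sN_k(I)}\mid\y]\le\varphi_0(0)^{R/2}=\bigl(1-(1-e^{-2s})p_{\y}\bigr)^{R/2}\le e^{-Rp_{\y}(s-s^2)} .
\]
If $p_{\y}\ge(1-\eta/2)p$, Markov's inequality bounds the conditional probability in question by $\exp(Rp(s^2-s\eta/2))=e^{-\eta^2Rp/16}$.

Now apply Lemma~\ref{lem:hermite} to the first $k$ waves, which contain at least $n/2$ subjects, with $g(u)=\one\{\sqrt{1-\tau_k}\,|u|\in I\}$. We have $\hat g_0=p$ and $\Var\,g(Z)\le p$. Also $|\hat g_2|\le Cp$, because
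\[
\E[Z^2\mid g(Z)=1]\le\E\bigl[Z^2\bigm||Z|\ge\sqrt2\,(q+1)\bigr].
\]
Using the fourth moment of $W$ and the second moment of $e_g$,
\[
\Prob\bigl(p_{\y}<(1-\eta/2)p\bigr)\le\Prob(|\hat g_2W|>\eta p/4)+\Prob(|e_g|>\eta p/4)\le\frac C{\eta^4n^2}+\frac C{\eta^2n^2p}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:var}
The sorted design satisfies
\[
\frac{\E S^2}{R^2}\le\frac{2q^2\phi(q)^2}{n}+C\left(\frac1{RK_*}+\frac1{n^{3/2}}\right).
\]
\end{lemma}

\begin{proof}
Let $f(v):=\one\{|v|>q\}$, so that $\hat f_2=\sqrt2\,q\phi(q)$. Lemma~\ref{lem:hermite}, applied to all the waves, gives
\[
\Var\bigl(\E[N(q)\mid\y]\bigr)\le R^2\bigl(2q^2\phi(q)^2/n+Cn^{-3/2}\bigr).
\]
It remains to prove that $\E\,\Var(N(q)\mid\y)\le CR/K_*$.

\emph{Step 1: the wave sizes.} For $1\le k<\ell$, the numbers $m_k=n\tau_k$ and $m_{k-1}$ arise from consecutive indices $i$ and $i+1$ with $i\ge\sqrt{K_*}$. Since $\tau_k\ge(i/K_*)^4$, $(i+1)^4-i^4\le15i^3$ and $n\ge K_*^2$, we obtain
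\[
\tau_k\ge K_*^{-2},\qquad\Delta_k\le15\,\tau_k^{3/4}/K_*+2/K_*^2\le17\tau_k .
\]
In particular $\tau_{k-1}\le18\tau_k$, and so $\sum_{k<\ell}\Delta_k\tau_k^{-a}\le18^a\int_{K_*^{-2}}^1\tau^{-a}d\tau$ for $a>0$. Taking $a=3/4$, $3/2$ and $5/4$ gives the first two of the bounds
\begin{equation}\label{eq:schedule}
\sum_{k<\ell}\Delta_k^2\tau_k^{-3/2}\le\frac C{K_*},\qquad\sum_{k<\ell}\Delta_k\tau_k^{-5/4}\le C\sqrt{K_*},\qquad\Delta_\ell\le\frac{18}{K_*^2}.
\end{equation}
The third follows from $\lceil\sqrt{K_*}\,\rceil\le2\sqrt{K_*}$.

\emph{Step 2: decomposition by waves.} Define even functions by $f_\ell:=f$ and $f_{k-1}(v):=\E[f_k(v+\xi_k)\mid\y]$. Given $\y$, the sequence $\sum_{j=1}^Rf_k(V_j^k)$ is a martingale that starts at a constant and ends at $N(q)$. Each increment is a sum of conditionally independent terms, one for each couple. A variance is at most the second moment about any constant, so $\E\,\Var(N(q)\mid\y)\le\sum_{k=1}^\ell\Sigma_k$, where
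\begin{equation}\label{eq:Sigma}
\Sigma_k:=\E\sum_{\text{couples}}\bigl[f_k(v+\xi)+f_k(v'-\xi)-f_k(v)-f_k(v')\bigr]^2 .
\end{equation}
We now stop conditioning on $\y$. In Equation~\ref{eq:Sigma}, the pairs $(v,v')$ depend only on earlier waves, the variables $\xi$ only on wave $k$, and the function $f_k$ only on later waves. These three objects are independent, and each $\xi$ is $\mathcal N(0,\Delta_k)$. In particular, for any function $F\ge0$,
\begin{equation}\label{eq:marginal}
\E\sum_{\text{couples}}\bigl[F(v,\xi)+F(v',-\xi)\bigr]=R\,\E F(V,\xi),
\end{equation}
where $V=\sqrt{1-\tau_{k-1}}\,|Z|$ is independent of $\xi$. The density of $V$ is at most $2$ if $\tau_{k-1}\le1/2$. For the last wave we get
\[
\Sigma_\ell\le2R\,\Prob(|V-q|\le|\xi|)\le CR\sqrt{\Delta_\ell}\le CR/K_* ,
\]
the middle inequality being trivial if $\Delta_\ell=\tau_{\ell-1}>1/2$.

\emph{Step 3: an earlier wave.} Fix $k<\ell$. Write $\tau=\tau_k$ and $b(u):=\exp(-(|u|-q)^2/(4\tau))$. Then
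\begin{equation}\label{eq:occupation}
\sup_{s\in\mathbb R}\E\,b(V+s)^2\le C\sqrt\tau .
\end{equation}
Indeed, if $\tau\le1/36$ then $\tau_{k-1}\le1/2$ and $V$ has bounded density, and otherwise it suffices that $b\le1$.

Condition on $v$, $v'$ and $\xi$, and apply Lemma~\ref{lem:hermite} to the waves after $k$ with
\[
g(u):=f(v+\xi+\sqrt\tau u)+f(v'-\xi+\sqrt\tau u)-f(v+\sqrt\tau u)-f(v'+\sqrt\tau u).
\]
The bracket in Equation~\ref{eq:Sigma} then has conditional second moment at most
\begin{equation}\label{eq:three}
\hat g_0^2+\hat g_2^2+12\,m_k^{-2}\,\Var\,g(Z).
\end{equation}
For every $s$,
\[
\Var f(s+\sqrt\tau Z)\le\Prob\bigl(\sqrt\tau\,|Z|\ge\bigl||s|-q\bigr|\bigr)\le b(s)^2 .
\]
By Equations~\ref{eq:marginal} and~\ref{eq:occupation}, the last term of Equation~\ref{eq:three} contributes at most $CR\sqrt\tau\,m_k^{-2}=CRn^{-1/2}m_k^{-3/2}$ to $\Sigma_k$.

For the other two terms, put $a_i(s):=\E[f(s+\sqrt\tau Z)H_i(Z)]$. Explicitly,
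\[
a_0(s)=\Phi\Bigl(\frac{s-q}{\sqrt\tau}\Bigr)+\Phi\Bigl(\frac{-s-q}{\sqrt\tau}\Bigr),\qquad a_2=\frac{\tau}{\sqrt2}\,a_0'' ,
\]
so that $|a_i''|\le Cb/\tau$ for $i=0,2$. Taylor's formula gives
\[
\hat g_i=-\xi\int_v^{v'}a_i''(s)\,ds+\xi^2\int_0^1(1-t)\bigl[a_i''(v+t\xi)+a_i''(v'-t\xi)\bigr]dt .
\]
Square this, and bound the second integral using Jensen's inequality, Equations~\ref{eq:marginal} and~\ref{eq:occupation}, and $\E\xi^4=3\Delta_k^2$. Altogether,
\begin{equation}\label{eq:wave}
\Sigma_k\le C\Bigl(Rn^{-1/2}m_k^{-3/2}+R\Delta_k^2\tau^{-3/2}+\Delta_k\tau^{-2}\,\Gamma_k\Bigr),
\end{equation}
where $\Gamma_k:=\E\sum_{\text{couples}}\bigl(\int_v^{v'}b(s)\,ds\bigr)^2$.

\emph{Step 4: the effect of sorting.} The open intervals $(v,v')$ are disjoint and contain none of the $V_j^{k-1}$. Therefore
\[
\Gamma_k\le2\iint_{0\le s<s'}b(s)\,b(s')\,\Prob\bigl(N_{k-1}((s,s'))=0\bigr)\,ds\,ds' .
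\]
If $\tau>1/36$, this is at most $C\tau\le C\tau^2$. Suppose that $\tau\le1/36$, so that $\tau_{k-1}\le1/2$. The region $s'>q+1$ contributes at most $C\tau e^{-1/(8\tau)}\le C\tau^2$. For $s'\le q+1$, apply Lemma~\ref{lem:tail} with $\eta=1/2$ and $p\ge c(s'-s)$. Since $K_*\le\min(R,n^2)$, the probability is at most $C/(K_*(s'-s))$. It is also at most one, and hence at most $C(K_*(s'-s))^{-1/2}$. Centering both variables at $q$ and scaling them by $\sqrt\tau$ shows that this region contributes at most $CK_*^{-1/2}\tau^{3/4}$. In all cases,
\[
\Gamma_k\le C\bigl(K_*^{-1/2}\tau_k^{3/4}+\tau_k^2\bigr).
\]
Now sum Equation~\ref{eq:wave} over $k<\ell$. The $m_k$ are distinct positive integers, so $\sum_{k<\ell}m_k^{-3/2}\le C$. With Equation~\ref{eq:schedule} we obtain
\[
\sum_{k<\ell}\Sigma_k\le C\bigl(R/\sqrt n+R/K_*+1\bigr)\le CR/K_* .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rate}
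Let $n\ge4$ and $R\ge2$ be even.
\begin{enumerate}
\item[(a)] Equation~\ref{eq:fixed} holds, with constants depending only on $\alpha$ and $\gamma$.
\item[(b)] For a compact interval $A\subset(0,1/2)$ of positive length, Equation~\ref{eq:minimax} holds, with constants depending only on $A$ and $\gamma$.
\item[(c)] Fix $\alpha$ and let $n\to\infty$. Every sequence of designs has $\liminf n\LOSS\ge\kappa$, and $n\LOSS\to\kappa$ is possible only if $\liminf RK/n\ge1$. The sorted design has $n\LOSS\to\kappa$ whenever $\min(RK,R^2)/n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have
\[
\frac1{RK_*}\le\frac1{RK}+\frac1{R^2}+\frac2{R\sqrt n},\qquad\frac2{R\sqrt n}\le\frac1{R^2}+\frac1n .
\]
So Theorem~\ref{thm:upper} gives $\LOSS\le C/\min(n,RK,R^2)$. The restriction in (a) makes the entry $R^2$ redundant. Theorem~\ref{thm:lower}(a), Equation~\ref{eq:HL} and $T_d<\Phi(\gamma-q)$ give $\LOSS\ge c/\min(n,RK)$ at any fixed level. This proves (a).

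For (b), note that $A$ contains a level with $\theta=1/2$ for all large $R$, and a level with $\theta\ne0$ for each of the finitely many other $R$. Theorem~\ref{thm:lower}(b) then gives $\sup_{\alpha\in A}\LOSS\ge c/R^2$.

The first two claims in (c) follow from Theorem~\ref{thm:lower}(a) and Equation~\ref{eq:HL}. Under the condition of the last claim, $1/(RK_*)=o(1/n)$, and we let $\varepsilon\to0$ in Theorem~\ref{thm:upper}.
\end{proof}

\begin{corollary}\label{cor:cov}
Let $\beta_x$ and $\x$ be arbitrary. The bounds of Theorems~\ref{thm:lower} and~\ref{thm:floor} remain valid. Modify the sorted design so that each draw $\h$ treats exactly one of the subjects $2i-1$ and $2i$, by an independent fair coin for each such pair. Then Theorem~\ref{thm:upper} holds with $2\kappa$ in place of $\kappa$ and with the additional term
\[
\frac{\beta_x^2}{2}\Bigl(\sum_{i=1}^{n/2}(x_{2i-1}-x_{2i})^4\Bigr)^{1/2}
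\]
on the right side of Equation~\ref{eq:upper}.
\end{corollary}

\begin{proof}
Regarded as functions of $\y-\beta_x\x$, the rules of any design form an $(n,R,K)$-design in the model with no covariate effect. The original test has conditional level $\alpha$ in that model. The last assertion of Theorem~\ref{thm:formula} therefore proves the first claim.

For matched draws, $mr$ in Lemma~\ref{lem:hermite} is exactly twice a sum of $m/2$ independent signs. That lemma remains true with its last assertion replaced by $\E W^2=2/n$. When $\beta_x=0$, the proof of Theorem~\ref{thm:upper} is otherwise unchanged and gives $2\kappa$.

In general, the rejection probability given $\z$ is a function $\Pi(\zeta)\in[0,1]$ of the variables
\[
\zeta_i:=\frac{z_{2i-1}-z_{2i}}{\sqrt2}+\delta_i,\qquad\delta_i:=\frac{\beta_x(x_{2i-1}-x_{2i})}{\sqrt2},
\]
and $\Pi$ does not depend on $\beta_x\x$. Changing the sign of $\zeta_i$ and of the $i$th coin in every draw leaves all the $X_j^k$ unchanged. So $\Pi$ is even in each coordinate. The power is thus $\E[\Pi(Z_1,\ldots,Z_{n/2})\Lambda]$, where the $Z_i$ are independent standard normals and $\Lambda:=\prod_ie^{-\delta_i^2/2}\cosh(\delta_iZ_i)$. With $u:=\sum_i\delta_i^4$, we have $\E\Lambda=1$ and $\E\Lambda^2=\prod_i\cosh(\delta_i^2)\le e^{u/2}$. The covariate therefore changes the power by at most $\min\bigl(1,(e^{u/2}-1)^{1/2}\bigr)\le\sqrt u$.
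\end{proof}

\begin{theorem}\label{thm:floor}
There is $c=c(\alpha,\gamma)>0$ such that every $(n,R,K)$-design has $\LOSS\ge c\,16^{-R}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}(a) and Equation~\ref{eq:HL}, we may assume that $n\ge C_04^R$ for a large constant $C_0$. Condition on $\omega$ and reveal the responses one at a time. Write $\E_{i-1}$ for expectation given the first $i-1$ responses. Let $X_{j,i}$ be the part of $X_j$ due to the first $i$ subjects, and let $\sigma(i)\in\{\pm1\}^R$ list the assignments of subject $i$ under rules $1,\ldots,R$.

For $0\le i\le n/2$, put $p_i(v):=\Prob(|v+\sqrt{1-i/n}\,Z|>q)$. For $\sigma\in\{\pm1\}^R$, define
\[
Y_i:=\sum_{j=1}^Rp_i(X_{j,i}),\qquad U_i^\sigma:=\sum_{j=1}^R\sigma_jp_i'(X_{j,i}),\qquad Q_i:=\sum_{j=1}^Rp_i''(X_{j,i}).
\]
These are martingales bounded by $CR$, and $Y_i$ is the conditional expectation of $N(q)$. Gaussian integration by parts gives
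\begin{equation}\label{eq:parts}
\E_{i-1}[Y_iy_i]=n^{-1/2}\,U_{i-1}^{\sigma(i)},\qquad\E_{i-1}\bigl[U_i^{\sigma(i)}y_i\bigr]=n^{-1/2}\,Q_{i-1}.
\end{equation}
Since $\E Q_{i-1}=Rp_0''(0)=2Rq\phi(q)$ and $Q_{i-1}\le CR$, the event $B_i:=\{Q_{i-1}\ge Rq\phi(q)\}$ has probability at least some $c_1>0$.

Let $\epsilon:=c_2R2^{-R}$, with $c_2>0$ to be chosen. On $B_i\cap\{\sigma(i)=\sigma\}$, the increment $\zeta:=U_i^\sigma-U_{i-1}^\sigma$ has $\E_{i-1}\zeta^2\ge q^2\phi(q)^2R^2/n$, by Equation~\ref{eq:parts} and the Cauchy--Schwarz inequality. It is a centered function of $y_i$ with Lipschitz constant at most $CR/\sqrt n$, so $\E_{i-1}\zeta^4\le CR^4/n^2$. If $C_0$ is large enough in terms of $c_2$, it follows that
\[
\E_{i-1}\bigl[\zeta^2\one\{|\zeta|\le\epsilon\}\bigr]\ge\E_{i-1}\zeta^2-\epsilon^{-2}\E_{i-1}\zeta^4\ge\frac{q^2\phi(q)^2R^2}{2n}.
\]
The function $\chi(u):=\sqrt{u^2+\epsilon^2}$ is convex, and $\chi''\ge5^{-3/2}/\epsilon$ on $[-2\epsilon,2\epsilon]$. Hence
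\[
\E\chi(U_i^\sigma)-\E\chi(U_{i-1}^\sigma)\ge\frac{cR^2}{n\epsilon}\,\Prob\bigl(B_i,\ \sigma(i)=\sigma,\ |U_{i-1}^\sigma|\le\epsilon\bigr).
\]
For each $\sigma$, the left sides sum over $i\le n/2$ to at most $CR$. Summing also over the $2^R$ values of $\sigma$ gives
\[
\frac1n\sum_{i\le n/2}\Prob\bigl(B_i,\ |U_{i-1}^{\sigma(i)}|\le\epsilon\bigr)\le\frac{C2^R\epsilon}{R}=Cc_2 ,
\]
where $C$ does not depend on $c_2$. Choose $c_2$ so that $Cc_2\le c_1/4$. Since $n^{-1}\sum_{i\le n/2}\Prob(B_i)\ge c_1/2$, the first identity in Equation~\ref{eq:parts} yields
\[
\E S^2\ge\sum_{i\le n/2}\E(Y_i-Y_{i-1})^2\ge\frac1n\sum_{i\le n/2}\E\bigl(U_{i-1}^{\sigma(i)}\bigr)^2\ge\frac{c_1\epsilon^2}{4}.
\]
As $\E S=0$ and $|S|\le R$, we get $\E S_+\ge\E S^2/(2R)\ge cR4^{-R}$. For $s>0$ we have $\E[N(q)-N(q+s)]\le Rs$, and so $\E(N(q+s)-M)_+\ge\E S_+-Rs$. Since $\lambda'$ is increasing, Theorem~\ref{thm:formula} gives
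\[
\LOSS\ge\frac{\lambda'(q)}{2R}\cdot\frac{(\E S_+)^2}{2R}\ge c\,16^{-R}.\qedhere
\]
\end{proof}

\end{document}
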